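# Predictor-corrector interior-point algorithm for sufficient linear complementarity problems whose handicap is concentrated in a few rows

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The trimmed handicap of a sufficient matrix is defined.
- A fixed number of rows with large handicap lengthens the central path only by a squared logarithm of the handicap. This order is attained.
- A high-order predictor-corrector algorithm achieves the same dependence without knowing these rows.
- Scalability to a monotone matrix is not enough to make the central path short.

**Abstract.** Illés, Rigó and Török generated $P_*(\kappa)$-matrices by rescaling one coordinate of a positive semidefinite matrix, and observed that a large $\kappa$ hardly slowed down their algorithm. We ask which property of these matrices keeps the central path short. Consider a strictly feasible $P_*(\kappa)$-linear complementarity problem of size $n$. Suppose that the $P_*(\lambda)$-inequality holds once the negative terms of $k$ fixed rows are dropped. We prove that the piece of the central path on which the barrier parameter is halved has length $O\big(2^{O(k)}\sqrt{(1+\lambda)n}\,\log^2(2+4\kappa)\big)$. A predictor-corrector algorithm with a predictor of logarithmic order, started near the path, traverses this piece in that many iterations and needs to know only $\kappa$. The test matrices above have $k=1$ and $\lambda=0$. For this class the worst-case length has exact order $\sqrt n\log^2\kappa$, provided that $\kappa$ is large and $n\ge 2\log_2(1+4\kappa)$. If the two scaling matrices of the generator are interchanged, feasible straight-step methods with bounded complementarity products can need $\Omega(\sqrt\kappa)$ steps.

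*2000 MSC:* 90C33, 90C51

*Keywords:* Sufficient linear complementarity problems; Predictor-corrector interior-point algorithm; Handicap; Central path; Algebraically equivalent transformations

## 1. Introduction

Kojima et al. [1] extended interior-point algorithms (IPAs) from monotone linear complementarity problems (LCPs) to LCPs with $P_*(\kappa)$-matrices. By Väliaho [2], the union of these classes is the class of sufficient matrices. The smallest admissible $\kappa$, called the handicap, can be exponential in the size of the data [3].

For a long time the best bound for halving the duality gap was $O((1+\kappa)\sqrt n)$ iterations. Ma, Végh and Vladu [4] recently improved it to $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$. E.-Nagy and Végh [5] combined an IPA with the ellipsoid method and obtained a running time that is polynomial in the optimized handicap, the infimum of the handicaps over all positive row scalings. By [4], the square root of this number suffices. All these bounds contain a power of a handicap.

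Illés, Rigó and Török [6] analysed a predictor-corrector (PC) IPA for a class of algebraically equivalent transformation (AET) functions, building on [7,8]. They tested an implementation on matrices $UM_0U^{-1}$. Here $M_0$ is positive semidefinite, and $U$ is the identity matrix with one diagonal entry replaced by $\sqrt{1+4\kappa}$. Raising $\kappa$ from $0$ to $10^4$ added only a few iterations. The authors suggested that the reason might be that these matrices can be scaled back to monotone ones.

An IPA that follows the central path of the given problem does not undo the scaling, however. This leads to the question of the present paper: *is the central path of such a problem always short, and if so, which property of the matrix is responsible?*

We show that it is always short, because only one row can contribute a large negative term to the $P_*(\kappa)$-inequality. We define the *$k$-trimmed handicap* $\lambda$ by ignoring the negative terms of $k$ rows. For strictly feasible problems we prove the following.

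1. The length of the central path per halving of the barrier parameter is $O\big(2^{O(k)}\sqrt{(1+\lambda)n}\log^2(2+4\kappa)\big)$ (Theorem 4.1).
2. The same bound holds for the iterations of a PC IPA that uses any AET corrector from [6] and a predictor of logarithmic order, and starts in the neighbourhood used in [6] (Theorem 4.2).
3. The length can be $\Omega\big(2^k\sqrt{(1+\lambda)n}\log^2\kappa\big)$ when $\kappa$ is large, $\lambda\le\sqrt\kappa$, $n\ge2\log_2(1+4\kappa)$, and $k\ge1$ is at most a small multiple of $\log\kappa$ (Theorem 5.2).
4. The matrices $U^{-1}M_0U$ are just as scalable. On some of them, the implemented algorithm of [6] with the AET function $\sqrt t$ needs $\Omega(\sqrt\kappa)$ iterations (Corollary 5.4).

For fixed $k$ and $\lambda$, the second result replaces the power of $\kappa$ in [4] by $\log^2\kappa$. It uses no rescaling, and it covers matrices with arbitrarily large optimized handicap (Example 2.2), so it does not follow from [5]. Our upper bound on iterations concerns the algorithm given here. We claim no such bound for the first-order algorithms of [6].

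The proof continues the central path to complex values of the barrier parameter. On a disc whose radius does not depend on $\kappa$, the continuation has at most $2^k$ branches, and Jensen's formula bounds the number of its branch points.

Several ingredients have precedents. The analyticity of interior paths of sufficient LCPs was studied by Stoer and Wechs [9], and high-order predictors were used in [10,11]. The central path of a linear program was treated as an algebraic curve through all orthants in [12,13]. Relating step sizes to nearby singularities is familiar in homotopy continuation [14]. Our lower bounds use repeated folding in the spirit of Ben-Tal and Nemirovski [15], and they are related to the long central paths obtained by repeating constraints [16].

Section 2 introduces the trimmed handicap. Section 3 presents the algorithm and the lemmas of its analysis, and Section 4 derives the upper bounds. Section 5 constructs worst-case problems. Section 6 lists open questions.

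## 2. The trimmed handicap of sufficient matrices

### 2.1. $P_*(\kappa)$-linear complementarity problems

Operations on vectors are componentwise, $e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean norm. Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $x,s\ge0$ with $s=Mx+q$ and $xs=0$. We assume throughout that
$$\mathcal F^+=\{(x,s): s=Mx+q,\ x,s>0\}\neq\emptyset .$$

Let $I_+(y)$ and $I_-(y)$ be the sets of indices at which $y_i(My)_i$ is positive and negative, respectively. We have $M\in P_*(\kappa)$ if
$$(1+4\kappa)\sum_{i\in I_+(y)}y_i(My)_i+\sum_{i\in I_-(y)}y_i(My)_i\ge0\qquad\text{for all }y\in\mathbb R^n .$$
The matrices in $P_*(0)$ are called positive semidefinite. They need not be symmetric.

For $M\in P_*(\kappa)$ and every $\mu>0$ there is a unique $(x(\mu),s(\mu))\in\mathcal F^+$ with $x(\mu)s(\mu)=\mu e$ [1]. These $\mu$-centers form the central path. We measure its length in the metric of the logarithmic barrier [17]:
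$$\mathcal L(\mu_1,\mu_2)=\int_{\mu_1}^{\mu_2}\Big(\Big\|\frac{\dot x(\mu)}{x(\mu)}\Big\|^2+\Big\|\frac{\dot s(\mu)}{s(\mu)}\Big\|^2\Big)^{1/2}d\mu .$$

### 2.2. A new class of sufficient matrices

**Definition 2.1.** Let $K\subseteq\{1,\dots,n\}$ and $\lambda\ge0$. We write $M\in P_*(\lambda,K)$ if
$$(1+4\lambda)\sum_{i\in I_+(y)}y_i(My)_i+\sum_{i\in I_-(y)\setminus K}y_i(My)_i\ge0\qquad\text{for all }y\in\mathbb R^n. \tag{1}$$
The *$k$-trimmed handicap* $\hat\kappa_k(M)$ of a sufficient matrix is the smallest $\lambda\ge 0$ for which (1) holds with some $|K|\le k$.

Thus $\hat\kappa_0(M)$ is the handicap, and $\hat\kappa_0(M)\ge\hat\kappa_1(M)\ge\dots\ge\hat\kappa_n(M)=0$.

**Example 2.1.** Let $M=UM_0U^{-1}$, where $M_0$ is positive semidefinite and $U$ is diagonal, with $U_{ii}=1$ for $i\notin K$ and $1\le U_{ii}^2\le1+4\kappa$ for $i\in K$. Then $\sum_iU_{ii}^{-2}y_i(My)_i\ge0$ for all $y$. Hence $M\in P_*(\kappa)\cap P_*(0,K)$. In particular, all test matrices of [6] have $\hat\kappa_1(M)=0$. The central path of $M$ corresponds to a weighted central path of a monotone LCP in which $|K|$ weights are small.

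**Example 2.2.** By [5, Proposition 1.6], for $a\ge3$ the $P$-matrix
$$N_a=\begin{pmatrix}1&a&-1\\-1&1&a\\a&-1&1\end{pmatrix}$$
has optimized handicap at least $(a-3)/8$. Let
$$M=\begin{pmatrix}A&C'\\C&N_a\end{pmatrix},$$
where $A$ is positive definite and $C$ is arbitrary. Let $K$ consist of the last three indices.

If $C'=0$, the left-hand side of (1) with $\lambda=0$ is positive on the unit sphere. By compactness it remains positive for all small $C'$. Then $M$ is a $P$-matrix with $\hat\kappa_3(M)=0$. Its optimized handicap is at least that of its principal submatrix $N_a$.

In the rest of this section and in Sections 3 and 4 we assume
$$M\in P_*(\kappa)\cap P_*(\lambda,K),\qquad |K|\le k,\qquad 0\le\lambda\le\kappa, \tag{2}$$
and we write $\gamma=2+4\kappa$ and $\gamma_0=2+4\lambda$.

**Lemma 2.1.** *Let $y,d,h\in\mathbb R^n$ satisfy $h\ge0$ and $y(My)=d^2-h$. Then*
$$\sum_{i\notin K}h_i\le\gamma_0\|d\|^2,\qquad\sum_{i=1}^nh_i\le\gamma\|d\|^2 .$$

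*Proof.* The positive entries of $y(My)$ sum to at most $\|d\|^2$. By (1), the absolute values of its negative entries outside $K$ sum to at most $(1+4\lambda)\|d\|^2$. Since $h=d^2-y(My)$, the first inequality follows. The second is the same argument with $K=\emptyset$ and $\lambda=\kappa$. □

**Lemma 2.2.** *Let $s=Mx+q$ and $s'=Mx'+q$. Suppose that for each $i$ the real numbers $x_i,s_i,x'_i,s'_i$ are all positive or all negative. Then*
$$\big\|\sqrt{x's}-\sqrt{xs'}\big\|^2\le\gamma\,\big\|\sqrt{x's'}-\sqrt{xs}\big\|^2 .$$
*In particular, $x's'=xs$ implies $x'=x$.*

*Proof.* Apply Lemma 2.1 to the identity
$$(x'-x)(s'-s)=\big(\sqrt{x's'}-\sqrt{xs}\big)^2-\big(\sqrt{x's}-\sqrt{xs'}\big)^2 .$$
If $x's'=xs$, we get $x's=xs'$. Hence $x'^2=x^2$, and the signs agree. □

## 3. New predictor-corrector interior-point algorithm

Let $\varphi$ be an AET function with bounded proportional growth rate [6, Definition 2.3]. We use its constants $\xi\le\frac12$, $c_1>0$, $c_3\ge1$ and $c_5=\max\{\frac14,c_1\}$ from that paper. For $v=\sqrt{xs/\mu}>\xi e$, the proximity measure is
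$$\delta=\frac12\Big\|\frac{\varphi(e)-\varphi(v^2)}{v\,\varphi'(v^2)}\Big\| .$$
Write $X=\operatorname{diag}(x)$ and $S=\operatorname{diag}(s)$. A *corrector step* adds to $(x,s)$ the solution of
$$\Delta s=M\Delta x,\qquad S\Delta x+X\Delta s=\mu\,\frac{\varphi(e)-\varphi(v^2)}{\varphi'(v^2)} .$$

We need two published facts [6, Lemmas 3.1, 3.2 and 3.4]. Let $(x,s)\in\mathcal F^+$ and $v>\xi e$.

- **(A1)** $\frac18\|e-v\|\le\delta\le c_1\|e-v^2\|$.
- **(A2)** If $\delta<\sqrt{(1-\xi^2)/(1+4\kappa)}$, then a corrector step gives a point of $\mathcal F^+$ with $v^+>\xi e$ and $\delta^+\le c_1(c_3+2+4\kappa)\delta^2$.

We set
$$\tau=\frac{\sqrt{1-\xi^2}}{16c_5(c_3+2+4\kappa)},\qquad\bar\tau=\frac{\tau}{4c_5},\qquad m=\Big\lceil\log_2\frac{40\gamma^2\sqrt n}{\bar\tau}\Big\rceil,\qquad\ell=\lceil2\log_2m\rceil .$$
Note that $\bar\tau\le\tau\le\frac1{12}$. Let $\mathcal N_2(\tau,\mu)$ be the set of points of $\mathcal F^+$ with $v>\xi e$ and $\delta\le\tau$. By (A1), it contains every point of $\mathcal F^+$ with $\|e-v^2\|\le\bar\tau$.

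The predictor solves $m$ systems with the same coefficient matrix. For $j=1,\dots,m$, these are
$$\Delta^js=M\Delta^jx,\qquad S\Delta^jx+X\Delta^js=\begin{cases}-xs,&j=1,\\-\sum_{l=1}^{j-1}\Delta^lx\,\Delta^{j-l}s,&j\ge2.\end{cases} \tag{3}$$
Up to a constant factor, the first solution is the predictor direction of [6]. Put
$$x^p(t)=x+\sum_{j=1}^mt^j\Delta^jx,\qquad s^p(t)=s+\sum_{j=1}^mt^j\Delta^js .$$

> **Algorithm 3.1.**
>
> **Input:** an AET function $\varphi$; a number $\kappa$ with $M\in P_*(\kappa)$; an accuracy $\epsilon>0$; a point $(x,s)\in\mathcal N_2(\tau,\mu^0)$. Set $\mu:=\mu^0$.
>
> **while** $x^Ts>\epsilon$ **do**
>
> 1. *(corrector)* Take $\ell$ corrector steps.
> 2. *(predictor)* Solve (3). Let $\theta$ be the largest of $\frac12,\frac14,\frac18,\dots$ for which $x^p(\theta),s^p(\theta)>0$ and $\Big\|e-\dfrac{x^p(\theta)s^p(\theta)}{(1-\theta)\mu}\Big\|\le\bar\tau$.
> 3. *(update)* Set $(x,s):=(x^p(\theta),s^p(\theta))$ and $\mu:=(1-\theta)\mu$.

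The algorithm does not use $K$, $k$ or $\lambda$. For fixed $\varphi$ we have $m=O(\log(\gamma n))$. One iteration needs $\ell+1=O(\log m)$ factorizations and $m+\ell$ solves. We assume exact arithmetic.

### 3.1. Corrector step

**Lemma 3.1.** *Starting from $\mathcal N_2(\tau,\mu)$, the $\ell$ corrector steps give a point of $\mathcal F^+$ with $\|e-xs/\mu\|\le2^{-m^2-2}$.*

*Proof.* The value $\tau$ satisfies the hypothesis of (A2), and $c_1(c_3+2+4\kappa)\tau\le\frac1{16}$. By induction, $\delta\le\tau\,16^{1-2^j}$ after $j$ steps. By (A1), $\|e-v\|\le8\delta\le1$, so $\|e-v^2\|\le24\delta$. After $\ell$ steps this is at most $2\cdot16^{1-m^2}\le2^{-m^2-2}$. □

### 3.2. Technical lemmas

We begin with a local statement.

**Lemma 3.2.** *Fix $\mu>0$. On the ball $\|r\|<1/(4\gamma)$ of $\mathbb C^n$ there is a holomorphic map $\Psi(r)=(u,w)\in\mathbb C^{2n}$ with the following properties.*

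- *The vectors $x=x(\mu)(e+u)$ and $s=s(\mu)(e+w)$ satisfy $s=Mx+q$ and $xs=\mu(e+r)$.*
- *We have $\Psi(0)=0$ and $\|\Psi\|\le\frac12$, and $\Psi$ is $2\sqrt\gamma$-Lipschitz.*
- *$\Psi(r)$ is real for real $r$.*

*Proof.* Consider the linear system $s(\mu)w=M(x(\mu)u)$, $u+w=p$. For real data we have $4uw=p^2-(u-w)^2$, so Lemma 2.1 gives $\|u-w\|^2\le\gamma\|p\|^2$. Hence the system has a unique solution $(u(p),w(p))$, of norm at most $\sqrt\gamma\|p\|$. The solution operator is real, so the same bound holds for complex $p$.

We must solve $p=r-u(p)w(p)$. On the ball $\|p\|\le1/(2\gamma)$ we have $\|u(p)w(p)\|\le\gamma\|p\|^2/2\le1/(8\gamma)$. The derivative of $u(p)w(p)$ has norm at most $\gamma\|p\|\le\frac12$ there. The contraction principle gives a fixed point $p(r)$, which is holomorphic, $2$-Lipschitz, and real for real $r$. Take $\Psi(r)=(u(p(r)),w(p(r)))$. □

By Lemma 3.2 the central path is holomorphic near the positive axis. It is also semialgebraic, so its coordinates are algebraic functions of $\mu$. Hence there is a finite set $E\subset\mathbb C$ such that the central path can be continued analytically along every path in $\mathbb C\setminus E$, with finitely many resulting germs at each point [18, Chapter 8]. All continuations satisfy
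$$s=Mx+q,\qquad xs=\mu e. \tag{4}$$

Fix $\mu_0>0$ with $\mu_0\notin E$, and put
$$R=\frac1{2\sqrt{\gamma_0n}},\qquad\mathbb D_\rho=\{\mu\in\mathbb C:|\mu-\mu_0|<\rho R\mu_0\}.$$
A *branch* is a germ obtained by continuing the central path from $\mu_0$ along a path in $\mathbb D_1\setminus E$.

The number $N$ of branches is the same at all points of $\mathbb D_1\setminus E$, and continuation along a closed path permutes them. A symmetric function of the branches is therefore single-valued. If it is holomorphic and bounded, it extends across $E$. At real points of $\mathbb D_1\setminus E$, the central path itself is a branch.

With the principal square root, write
$$z=x/\sqrt\mu,\qquad\alpha=\arg\sqrt\mu,\qquad\beta_i=\arg z_i .$$
Then $s=\sqrt\mu/z$. Let $\mathcal S$ be the set of vectors $x/\sqrt{\mu_0}$, where $(x,s)$ is a real solution of (4) at $\mu_0$ with $x_i>0$ for all $i\notin K$. By Lemma 2.2, the elements of $\mathcal S$ have distinct sign patterns. Hence $|\mathcal S|\le2^k$.

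**Lemma 3.3.** *Every branch satisfies $\sum_{i\notin K}\sin^2\beta_i\le\frac14$, and $\operatorname{Re}z_i>0$ for $i\notin K$. At $\mu_0$, the values of $z$ on the branches are distinct elements of $\mathcal S$. In particular, $N\le2^k$.*

*Proof.* Since $M$ and $q$ are real, $\operatorname{Im}s=M\operatorname{Im}x$. Moreover,
$$\operatorname{Im}x_i\operatorname{Im}s_i=|\mu|\sin(\alpha+\beta_i)\sin(\alpha-\beta_i)=|\mu|(\sin^2\alpha-\sin^2\beta_i).$$
On $\mathbb D_1$ we have $|\sin\alpha|\le R$. Thus Lemma 2.1 gives $\sum_{i\notin K}\sin^2\beta_i\le\gamma_0nR^2=\frac14$. For $i\notin K$, therefore, $\operatorname{Re}z_i$ never vanishes, and it stays positive under continuation.

At $\mu_0$ we have $\alpha=0$, so the second inequality of Lemma 2.1 shows that $z$ is real. The Jacobian $S+XM$ is nonsingular there. Indeed, a real kernel vector $y$ satisfies $y(My)=-(s/x)y^2$, so $y=0$ by Lemma 2.1. By the implicit function theorem, distinct branches have distinct values at $\mu_0$. □

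For the remaining lemmas, put
$$T=5(k+1)\gamma,\qquad H=\log(2^{k+6}T),\qquad\Lambda=2^{k+1}H .$$
Note that $H=O(k+\log\gamma)$.

**Lemma 3.4.** *For every value $z$ of a branch at a point of $\mathbb D_1\setminus E$, there is $\zeta\in\mathcal S$ such that*
$$|\operatorname{Re}z_i|\le T|\zeta_i|,\qquad|\operatorname{Re}(1/z_i)|\le T/|\zeta_i|\qquad(i=1,\dots,n). \tag{5}$$
*If no entry of $\operatorname{Re}z$ vanishes, then $\zeta$ can be taken with the same signs as $\operatorname{Re}z$.*

*Proof.* Suppose first that no entry of $\operatorname{Re}z$ vanishes. Divide $s=Mx+q$ by $\sqrt\mu$ and take real parts. This shows that $s'=Mx'+q$ for
$$x'=t\sqrt{\mu_0}\operatorname{Re}z,\qquad s'=t\sqrt{\mu_0}\operatorname{Re}(1/z),\qquad t=\frac{\sqrt{|\mu|/\mu_0}}{\cos\alpha}.$$
We have $x'_is'_i=\mu_0t^2\cos^2\beta_i>0$. Also $1-R\le t^2\le(1+R)/(1-R^2)$ and $R<\frac12$, which gives $|t-1|\le R$.

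Let $\Sigma$ be the diagonal matrix of the signs of $x'$. The LCP with data $(\Sigma M\Sigma,\Sigma q)$ has a $P_*(\kappa)$-matrix and the interior point $(\Sigma x',\Sigma s')$. Hence it has a $\mu_0$-center. Changing the signs back gives a real solution $(\bar x,\bar s)$ of (4) at $\mu_0$ with the same signs as $x'$. By Lemma 3.3, $\zeta=\bar x/\sqrt{\mu_0}$ belongs to $\mathcal S$.

Since $1-|\cos\beta_i|\le\sin^2\beta_i$, Lemma 3.3 gives
$$\big\|t|\cos\beta|-e\big\|\le R\sqrt n+\|\sin^2\beta\|\le1+\sqrt k .$$
By Lemma 2.2,
$$x'_i\bar s_i+\bar x_is'_i\le2(k+1)\gamma\mu_0+2t\mu_0 .$$
Dividing by $t\mu_0$ and using $t\ge\frac12$, we obtain
$$\frac{|\operatorname{Re}z_i|}{|\zeta_i|}+|\zeta_i|\,|\operatorname{Re}(1/z_i)|\le4(k+1)\gamma+2\le T .$$

It remains to remove the assumption on $\operatorname{Re}z$. The harmonic function $\operatorname{Re}z_i$ cannot vanish on an open set, because it continues to a positive function at $\mu_0$. Since $\mathcal S$ is finite, the general case follows by continuity. □

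Inequality (5) says nothing when $z_i$ is purely imaginary. The next lemma closes this gap.

**Lemma 3.5.** *On $\mathbb D_{1/2}\setminus E$, the values of $\log|z_i|$ on all branches lie in a union of at most $2^k$ intervals of length $2H$. Consequently, $\log|z_i|$ changes by at most $\Lambda$ when a branch is continued along a path in $\mathbb D_{1/2}\setminus E$.*

*Proof.* Let $a>0$ satisfy $|\log a-\log|\zeta_i||\ge H$ for all $\zeta\in\mathcal S$. It is enough to show that $|z_i|\ne a$ on $\mathbb D_{1/2}\setminus E$.

Put $\eta=2^{-k-6}$ and $y=z_i/a$. By (5), every branch satisfies $|\operatorname{Re}y|\le\eta$ or $|\operatorname{Re}(1/y)|\le\eta$ at each point of $\mathbb D_1\setminus E$. Consider
$$\psi(y)=\frac1{1-y}-\frac1{1+y}=\frac{2y}{1-y^2}.$$
This function satisfies $\psi(1/y)=-\psi(y)$, and it maps the imaginary axis into $[-\mathrm i,\mathrm i]$. If $|\operatorname{Re}y|\le\eta$, then
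$$|\psi(y)-\psi(\mathrm i\operatorname{Im}y)|\le\frac{2\eta}{1-\eta}\le3\eta .$$
In both cases, therefore, $\psi(y)^2$ lies within $7\eta$ of the segment $[-1,0]$. If $y$ is real, it lies within $7\eta$ of $0$.

Let $F(\mu)$ be the sum of $\psi(y)^2$ over all branches. It is bounded, so it is holomorphic on $\mathbb D_1$. We have $|\operatorname{Im}F|\le7N\eta$. By Lemma 3.3, $F(\mu_0)$ is real and $|F(\mu_0)|\le7N\eta$. The Borel–Carathéodory inequality gives $|F-F(\mu_0)|\le14N\eta$ on $\mathbb D_{1/2}$. Hence $|F|\le21N\eta$ there.

Suppose that some branch has $|y|=1$ at a point of $\mathbb D_{1/2}\setminus E$. Then $|\psi(y)|\ge1$, so $\operatorname{Re}\psi(y)^2\le-1+14\eta$. Every other term of $F$ has real part at most $7\eta$. Thus $\operatorname{Re}F\le-1+14N\eta$. This gives $1\le35N\eta\le35/64$, a contradiction. □

We use Jensen's formula in the following form. If $f$ is holomorphic on $\mathbb D_{1/2}$, $f(\mu_0)\neq0$ and $|f|\le B|f(\mu_0)|$, then $f$ has at most $\log_2B$ zeros in $\mathbb D_{1/4}$. We denote the branches of $z$ by $z^1,\dots,z^N$.

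**Lemma 3.6.** *There is a set $Z\subset\mathbb D_{1/4}$ of $O(4^k\Lambda)$ points with the following property. The central path extends holomorphically to every open disc in $\mathbb D_{1/4}\setminus Z$ with a real centre $\hat\mu$. On this disc, $\big|\log|z_i(\mu)/z_i(\hat\mu)|\big|\le\Lambda$ for all $i$.*

*Proof.* Let $Z$ be the set of points of $E\cap\mathbb D_{1/4}$ around which some branch is not single-valued. By Lemma 3.5 the branches are bounded, so the other points of $E\cap\mathbb D_{1/4}$ are removable singularities. The stated property follows from the monodromy theorem and Lemma 3.5.

It remains to bound $|Z|$. We may assume $N\ge2$, so that $k\ge1$. For $j\ne l$, define
$$a^{jl}(\mu)=\big(z^j_i/z^l_i-1\big)_{i\in K},\qquad A_{jl}=\|a^{jl}(\mu_0)\|_\infty .$$
By Lemma 3.3, two branches have opposite signs in some coordinate of $K$ at $\mu_0$. Thus $A_{jl}\ge1$.

Let $b\in\mathbb C^K$ have independent entries, uniformly distributed on the unit circle. For a fixed vector $a\neq0$, the mean of $\log|b^Ta|$ is at least $\log\|a\|_\infty$. To see this, integrate first over the entry of $b$ that multiplies the largest entry of $a$. We can therefore fix $b$ so that
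$$\Phi(\mu)=\prod_{j\ne l}b^Ta^{jl}(\mu)\qquad\text{satisfies}\qquad|\Phi(\mu_0)|\ge\prod_{j\ne l}A_{jl}.$$

The function $\Phi$ is symmetric in the branches. Continue all branches along one path in $\mathbb D_{1/2}\setminus E$. Lemma 3.5 gives
$$\|a^{jl}(\mu)\|_\infty\le e^{2\Lambda}(1+A_{jl})+1\le3e^{2\Lambda}A_{jl}.$$
So $\Phi$ is holomorphic on $\mathbb D_{1/2}$, and $|\Phi|\le(3ke^{2\Lambda})^{N^2}|\Phi(\mu_0)|$. By Jensen's formula, it has $O(4^k\Lambda)$ zeros in $\mathbb D_{1/4}$.

At a point of $Z$, two distinct branches belong to the same Puiseux cycle. By Lemma 3.5 they have a common finite limit, and its entries are nonzero. One factor of $\Phi$ then tends to zero while the others stay bounded. Thus $\Phi$ vanishes on $Z$. □

**Lemma 3.7.** *Along the central path, the total variation of $\log z_i$ on $\mathbb D_{1/4}\cap\mathbb R$ is $O(4^kH^2)$.*

*Proof.* Let $\nu(a)$ be the number of points of this interval at which the central path has $z_i=a$. The total variation equals $\int_0^\infty\nu(a)\,da/a$. On the central path $z>0$, so Lemma 3.4 applies with $\zeta=z(\mu_0)$. Hence $\nu(a)=0$ unless $|\log(a/z_i(\mu_0))|\le\log T$.

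Put $a_j=|z^j_i(\mu_0)|$. By Lemma 3.5, the function $\prod_j(z^j_i(\mu)-a)$ is holomorphic on $\mathbb D_{1/2}$ and bounded by $e^{N\Lambda}\prod_j(a_j+a)$. It vanishes at all points counted by $\nu(a)$. Jensen's formula gives
$$\nu(a)\log2\le N\Lambda+\sum_{j=1}^N\log\frac{a_j+a}{|a_j-a|}.$$
Each term of the sum has integral $\pi^2/2$ over $(0,\infty)$ with respect to $da/a$. So the total variation is at most $N(2\Lambda\log T+\pi^2/2)/\log2=O(4^kH^2)$. □

### 3.3. Predictor step

Let $t_0=1/(8\gamma\sqrt n)$.

**Lemma 3.8.** *Consider an iteration that starts in $\mathcal N_2(\tau,\mu)$, and let $0<\rho\le1$. Suppose that all the ratios*
$$\frac{x_i((1-t)\mu)}{x_i(\mu)},\qquad\frac{s_i((1-t)\mu)}{s_i(\mu)}$$
*extend holomorphically to $|t|<\rho$, with modulus at most $2\gamma$. Then $\theta\ge\rho/4$. In particular, $\theta\ge t_0/4$ in every iteration.*

*Proof.* Let $0\le t\le\rho/2$. By Cauchy's estimates, each ratio differs from its Taylor polynomial of degree $m$ by at most $2\gamma2^{-m}$.

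The corrected point $(x,s)$ satisfies $xs=\mu(e+r_0)$ with $\|r_0\|\le2^{-m^2-2}$. By Lemmas 2.2 and 3.2, it is the point determined by $\Psi(r_0)$. Along the curve determined by $\Psi(-te+(1-t)r_0)$, the products equal $(1-t)xs$. Comparing coefficients with (3) shows that $(x^p,s^p)$ is the Taylor polynomial of this curve.

The central path is determined by $\Psi(-te)$. For complex $|t|\le t_0$, both arguments of $\Psi$ lie in its domain, and the two values differ by at most $4\sqrt\gamma\|r_0\|$. Apply Cauchy's estimates again and use $t_0^{-1}\le2^{m-1}$. For $|t|\le1$, the Taylor polynomials of the two maps then differ in each coordinate by at most
$$8\sqrt\gamma\,\|r_0\|\,t_0^{-m}\le2\gamma2^{-m}.$$

Consequently, for $0\le t\le\rho/2$, the numbers $x^p_i(t)/x_i(\mu)$ and $s^p_i(t)/s_i(\mu)$ lie within $4\gamma2^{-m}\le1$ of the two ratios. The product of the ratios is $1-t$. Therefore
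$$\Big|\frac{x^p_i(t)s^p_i(t)}{\mu}-(1-t)\Big|\le20\gamma^22^{-m}.$$
Since $1-t\ge\frac12$, the norm in the predictor test is at most $40\gamma^2\sqrt n\,2^{-m}\le\bar\tau$. The products do not vanish on $[0,\rho/2]$, so $x^p(t)$ and $s^p(t)$ remain positive there. Every $t\le\rho/2$ thus passes the test, and $\theta\ge\rho/4$.

By Lemma 3.2, the hypothesis always holds with $\rho=t_0$. □

**Lemma 3.9.** *Suppose that an iteration starts with $\mu=\hat\mu\in\mathbb D_{1/8}$, and let*
$$d=\min\{\operatorname{dist}(\hat\mu,Z),\ R\mu_0/8\},\qquad\omega=\frac{\log\gamma}{2\Lambda}.$$
*Then the iteration decreases $\mu$ by at least $\max\{\omega d/4,\ t_0\mu_0/8\}$.*

*Proof.* The second bound follows from $\theta\ge t_0/4$ and $\hat\mu\ge\mu_0/2$.

For the first bound we may assume $d>0$. Lemma 3.6 applies to the disc $|\mu-\hat\mu|<d$. There, $h=\log|z_i(\mu)/z_i(\hat\mu)|$ is harmonic, with $|h|\le\Lambda$ and $h(\hat\mu)=0$. Harnack's inequality for $\Lambda\pm h$ gives $|h(\mu)|\le2\Lambda|\mu-\hat\mu|/d$. So $|h|\le\log\gamma$ for $|\mu-\hat\mu|<\omega d$.

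On this smaller disc we also have $|\sqrt{\mu/\hat\mu}|\le2$. Since $x=\sqrt\mu\,z$ and $s=\sqrt\mu/z$, Lemma 3.8 applies with $\rho=\omega d/\hat\mu$. □

## 4. Complexity bound

An interval $[\mu_1,\mu_2]$ with $\mu_2\ge2\mu_1>0$ can be covered by
$$O\Big(\sqrt{(1+\lambda)n}\,\log\frac{\mu_2}{\mu_1}\Big) \tag{6}$$
discs $\mathbb D_{1/8}$ with centres $\mu_0\notin E$. It therefore suffices to work in one disc. The constants in the next two theorems are absolute.

**Theorem 4.1.** *Assume (2) and $\mathcal F^+\ne\emptyset$. For $\mu_2\ge2\mu_1>0$,*
$$\mathcal L(\mu_1,\mu_2)=O\Big((k+1)\,4^k\,\big(k+\log(2+4\kappa)\big)^2\sqrt{(1+\lambda)n}\,\log\frac{\mu_2}{\mu_1}\Big).$$

*Proof.* Let $u=\dot z/z$ on the central path. Then $\dot x/x=e/(2\mu)+u$ and $\dot s/s=e/(2\mu)-u$. Thus $\dot s=M\dot x$ and $\dot x\dot s=e/(4\mu)-\mu u^2$. Lemma 2.1 gives
$$\sum_{i\notin K}u_i^2\le\frac{\gamma_0n}{4\mu^2}.$$
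The integrand of $\mathcal L$ is therefore $O\big(\sqrt{\gamma_0n}/\mu+\sum_{i\in K}|u_i|\big)$.

On $\mathbb D_{1/8}\cap\mathbb R$, the first term integrates to $O(1)$. The second integrates to $O(k4^kH^2)$ by Lemma 3.7. Multiplying by (6) proves the theorem. □

**Theorem 4.2.** *Let $M\in P_*(\kappa)$ and $0<\epsilon\le n\mu^0$, and let the starting point belong to $\mathcal N_2(\tau,\mu^0)$. Then Algorithm 3.1 is well defined for every AET function with bounded proportional growth rate. Simultaneously for all $k$, it finds $(x,s)\in\mathcal F^+$ with $x^Ts\le\epsilon$ in*
$$O\Big(16^k\,\big(k+\log(2+4\kappa)\big)^2\sqrt{(1+\hat\kappa_k(M))\,n}\ \log\frac{2n\mu^0}{\epsilon}\Big)$$
*iterations.*

*Proof.* Choose $K$ so that (2) holds with $\lambda=\hat\kappa_k(M)$. By Lemmas 3.1 and 3.8, each iteration can be carried out. It ends at a point of $\mathcal N_2(\tau,\mu)$ with $x^Ts\le2n\mu$. Hence all iterations start with $\mu\in[\epsilon/(2n),\mu^0]$.

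We count the iterations whose starting value $\hat\mu$ lies in one disc $\mathbb D_{1/8}$. By Lemma 3.9, each of them belongs to one of the following groups.

1. At most $1+8/\omega$ iterations have $d=R\mu_0/8$.
2. For each $\zeta\in Z$, at most $17$ iterations have $|\hat\mu-\zeta|<t_0\mu_0$.
3. For each $\zeta\in Z$ and each integer $j\ge0$ with $2^jt_0<R/8$, at most $1+16/\omega$ iterations have $d=|\hat\mu-\zeta|\in[2^jt_0\mu_0,\,2^{j+1}t_0\mu_0)$. Indeed, these values of $\hat\mu$ lie in an interval of length $2^{j+2}t_0\mu_0$ and are at least $\omega2^jt_0\mu_0/4$ apart.

Since $R/(8t_0)\le\gamma$, there are $O(\log\gamma)$ values of $j$. By Lemma 3.6, the total is
$$O\Big(\frac{1+|Z|\log\gamma}{\omega}\Big)=O(4^k\Lambda^2)=O(16^kH^2).$$
Multiplying by (6) completes the proof. □

A rational sufficient matrix of encoding length $L$ has handicap at most $2^{O(L)}$ [5, Theorem 1.2]. This crude bound can serve as the input $\kappa$. Given a starting point as in Theorem 4.2, the number of iterations is then polynomial in $L$ and $\log(2n\mu^0/\epsilon)$ whenever $\hat\kappa_k(M)$ is polynomial in $L$ for some $k=O(\log L)$.

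## 5. Worst-case test problems

We build LCPs one index at a time. Put $\sigma_i=x_i+s_i$. A *signal* is an affine function of the sums $\sigma_j$ of the indices created so far. A new index $i$ is defined by an equation
$$s_i-x_i=g_i,$$
where $g_i$ is a signal. We call $i$ a *source* if $g_i=0$.

The resulting matrix is lower triangular with unit diagonal. For every positive vector $w$, there is exactly one point of $\mathcal F^+$ with $xs=w$. It is given recursively by $\sigma_i=\sqrt{g_i^2+4w_i}$.

We assign a weight $\pi_i>0$ to each index. Write $g_i=\sum_jc_{ij}\sigma_j+\text{const}$. In our constructions, every $\sigma_j$ occurs in at most one $g_i$, and
$$\pi_i\sum_jc_{ij}^2/\pi_j\le1\qquad\text{for all }i. \tag{7}$$
If $\Delta s=M\Delta x$, then $4\Delta x_i\Delta s_i=(\Delta\sigma_i)^2-(\Delta g_i)^2$. By (7) and the Cauchy–Schwarz inequality,
$$\sum_i\pi_i\,y_i(My)_i\ge0\qquad\text{for all }y\in\mathbb R^n. \tag{8}$$

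At the end we replace $(M,q)$ by $(DMD,Dq)$, where $D=\operatorname{diag}(x(1))$. This linear change of variables preserves (8), the products $x_is_i$ and the length of the central path. It moves the $1$-center to $(e,e)$, which is the starting point used in [6].

We say that a continuous function makes $\nu$ *swings of amplitude $A>0$* if there are $\nu+1$ successive times at which it is alternately at least $A$ and at most $-A$.

**Lemma 5.1.**

*(a) Consider a continuous path in $\mathcal F^+$ on which $x_is_i\le9$. If $g_i$ makes $\nu$ swings of amplitude $A>6$, then $\sigma_i-(A+6)/2$ makes $2\nu$ swings of amplitude $(A-6)/2$.*

*(b) Consider the central path, and let $j$ be a source. Suppose that $g_i/(2\sqrt\mu)$ makes $\nu$ swings of amplitude $B\le1$, and put*
$$g=\tfrac12\big(\sigma_i-(1+B^2/8)\sigma_j\big).$$
*Then $g/(2\sqrt\mu)$ makes $2\nu$ swings of amplitude $B^2/16$.*

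*Proof.* Between any two consecutive ones of the given times, $g_i$ has a zero.

In (a), we have $\sigma_i\ge A$ at the given times and $\sigma_i\le6$ at the zeros.

In (b), we have $\sigma_j=2\sqrt\mu$. The quotient $\sigma_i/(2\sqrt\mu)$ is at least $\sqrt{1+B^2}\ge1+B^2/4$ at the given times, and it equals $1$ at the zeros. □

A *coarse fold* of a signal creates an index $i$ with this signal as $g_i$, and passes to the signal in (a). A *fine fold* creates such an index together with a new source $j$, and passes to the signal in (b). Each coarse fold halves the quantity $A+6$. In both folds, the squared coefficients of the new signal sum to at most $1$.

Both examples begin with the same block. Take $n_0$ sources of weight $W_0$, where $A_0=\frac12\sqrt{W_0n_0}\ge2$. Form the signal
$$\sqrt{W_0/n_0}\ \sum_{j=1}^{n_0}\sigma_j-3A_0 .$$
It equals $A_0$ when the products of the sources are $1$. It is at most $-A_0$ when they are at most $\frac14$. Apply
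$$p=\Big\lfloor\log_2\frac{A_0+6}{8}\Big\rfloor$$
coarse folds, using indices of weight $1$. Along any path in $\mathcal F^+$ between two such points on which all products are at most $9$, the resulting signal makes $2^p$ swings of amplitude $2$. Here
$$\frac{\sqrt{W_0n_0}}{32}<2^p\le\frac{\sqrt{W_0n_0}}{4}. \tag{9}$$

**Theorem 5.2.** *Let $0\le\lambda\le\kappa$ and $\Gamma=\log_2\frac{1+4\kappa}{1+4\lambda}$. Suppose that*
$$\Gamma\ge64,\qquad1\le k\le\Gamma/16,\qquad n\ge2\log_2(1+4\kappa).$$
*Then there is an LCP of size $n$ that satisfies (2), has the $1$-center $(e,e)$, and has*
$$\mathcal L(\tfrac14,1)=\Omega\big(2^k\sqrt{(1+\lambda)n}\ \Gamma^2\big).$$
*For $\lambda=0$, its matrix has the form given in Example 2.1, with $U_{ii}=\sqrt{1+4\kappa}$ for $i\in K$.*

*Proof.* We follow the central path for $\frac14\le\mu\le1$, where $1\le2\sqrt\mu\le2$. Start with the block above, taking $W_0=1+4\lambda$ and $n_0=\lfloor n/2\rfloor$. Its signal, divided by $2\sqrt\mu$, makes $2^p$ swings of amplitude $1$.

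Choose an integer $p'$ with $\Gamma/32<2^{p'}\le\Gamma/16$. Apply $p'$ fine folds, using indices of weight $1$. The resulting signal makes $2^{p+p'}$ swings of amplitude $16^{1-2^{p'}}\ge2^{-\Gamma/4}$.

Multiply this signal by $2^{\Gamma/2}$ and apply $k-1$ coarse folds. Then create a last index $i$ with the resulting signal as $g_i$. These $k$ indices form the set $K$ and receive the weight $2^{-\Gamma}$. The signal $g_i$ makes $2^{p+p'+k-1}$ swings of amplitude
$$2^{1-k}\,2^{\Gamma/4}-6\ge A:=2^{3\Gamma/16}.$$

Besides the first $n_0$ sources, the number of indices used is
$$p+2p'+k\le\tfrac12\log_2(W_0n)+\tfrac18\Gamma\le\tfrac12\log_2(1+4\kappa)+\tfrac12\log_2n\le\tfrac n2 .$$
We add unused sources of weight $1$ to reach size $n$.

Condition (7) holds at every index, so (8) holds. All weights lie in $[2^{-\Gamma},W_0]$, and those outside $K$ are at least $1$. Since $2^\Gamma W_0=1+4\kappa$, this gives (2). For $\lambda=0$, put $U_{ii}=\pi_i^{-1/2}$. Then (8) says that $U^{-1}MU$ is positive semidefinite.

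When $g_i\ge A$, we have $s_i\ge A$. When $g_i\le-A$, we have $x_i\ge A$ and hence $s_i\le1/A$. So each swing contributes at least $2\log A$ to the length. By (9),
$$\mathcal L(\tfrac14,1)\ge2^{k-1}\cdot\frac{\sqrt{W_0n_0}}{32}\cdot\frac\Gamma{32}\cdot\frac{3\Gamma\log2}{8}. \qquad\square$$

Take $k=1$ and $\lambda=0$ in Theorems 4.1 and 5.2. For large $\kappa$ and $n\ge2\log_2(1+4\kappa)$, the worst value of $\mathcal L(\frac14,1)$ over the matrices $UM_0U^{-1}$ with one rescaled coordinate is then
$$\Theta\big(\sqrt n\,\log^2\kappa\big).$$
The upper bound covers the symmetric and bisymmetric matrices $M_0$ used in [6]. The lower bound uses a triangular $M_0$.

We now interchange the two scaling matrices.

**Theorem 5.3.** *Let $W=1+4\kappa\ge16$ and $U=\operatorname{diag}(\sqrt W,1,\dots,1)$. There are $n\le\frac12\log_2W$ and a positive semidefinite $M_0\in\mathbb R^{n\times n}$ with the following property. For $M=U^{-1}M_0U$ and $q=e-Me$, consider a polygonal path in $\mathcal F^+$ from $(e,e)$ to a point with $x^Ts\le\frac14$. If $xs\le9e$ along the path, then it has more than $\sqrt W/32$ segments.*

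*Proof.* Use the initial block with $n_0=1$ and $W_0=W$. Add one index $i$ of weight $1$, with the resulting signal as $g_i$. Then $n=p+2\le\frac12\log_2W$ by (9). By (8), $M_0=UMU^{-1}$ is positive semidefinite.

Along the given path, $g_i$ makes $2^p>\sqrt W/32$ swings. It is an affine function of $(x,s)$, so it is monotone on each segment. Hence the path has at least $2^p$ segments. □

**Corollary 5.4.** *Run the implemented algorithm [6, Algorithm 5.1] on this problem in exact arithmetic, with $\varphi(t)=\sqrt t$ and starting point $(e,e)$. It needs more than $\sqrt{1+4\kappa}/64$ iterations.*

*Proof.* An iteration of that algorithm consists of two straight steps in $\mathcal F^+$, each with step length at most $3$. The right-hand side $a=S\Delta x+X\Delta s$ is $-2xs$ in the predictor and $2(\sqrt{\mu xs}-xs)$ in the corrector. Initially $\mu=1$, and afterwards $\mu=10^{-3}x^Ts/n$. The algorithm stops when $x^Ts\le10^{-5}$.

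By the inequality of arithmetic and geometric means, along a step we have
$$\sqrt{(x+t\Delta x)(s+t\Delta s)}\le\sqrt{xs}+\frac{t\,a}{2\sqrt{xs}} .$$
So the predictor does not increase any product. During the corrector,
$$\sqrt{x_is_i}+t\big(\sqrt\mu-\sqrt{x_is_i}\big)\le\max\{\sqrt{x_is_i},\,3\sqrt\mu\}\qquad\text{for }0\le t\le3 .$$
By induction, $\mu\le1$ and $xs\le9e$ along the whole trajectory. Theorem 5.3 now applies. □

The transpose of the matrix in Theorem 5.3 is $UM_0^TU^{-1}$, to which Theorems 4.1 and 4.2 apply with $k=1$ and $\lambda=0$. A matrix and its transpose have the same handicap [19], and here both have optimized handicap zero. Neither of these parameters distinguishes the two cases.

## 6. Conclusions and further research

The matrices generated in [6] have short central paths because their handicap is concentrated in one row. Scalability alone does not give this, as the interchanged generator shows. More generally, any fixed number of rows affects the length of the central path, and the iteration count of Algorithm 3.1, only through the factor $\log^2(2+4\kappa)$. Example 2.2 and Section 5 also supply new test problems, including non-scalable ones with short central paths and scalable ones that are provably hard for an existing implementation.

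Three questions remain open.

- The base of the exponential dependence on $k$ in the worst-case length lies between $2$ and $4$. We have not determined it.
- Theorem 5.2 concerns the central path itself. An algorithm working in a wide neighbourhood might skip the small oscillations and save one factor of $\log\kappa$.
- Our algorithm uses a predictor of logarithmic order. We do not know whether a first-order PC IPA with adaptive step lengths satisfies a comparable bound.
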